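# How well the truncation parameter can be chosen under the discrete Picard condition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The truncation parameter of the truncated SVD must be chosen from the data. We ask by what factor every method, in the worst case, must exceed the mean squared error of the best truncation. We assume Gaussian white errors and Hansen's discrete Picard condition with constant $C$, without its exemption for zero coefficients. For square matrices with singular values $q^i$, and methods that are not given the error level, there are two sharp thresholds in $C$. The factor is bounded for $C\le 1/q$, logarithmic in the condition number for $1/q<C<C_*$, and a power of the condition number for $C>C_*$. We identify both $C_*$ and the power. For arbitrary singular values and $C\le1$, the factor stays bounded over a family of matrices if and only if a simple gap index does, whether or not the error level is known.

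**AMS subject classification:** 65F22, 65R30, 62C20.

**Keywords:** Ill-posed problems, truncated SVD, discrete Picard condition, parameter choice, lower bounds.

**Abbreviated title:** Choice of the truncation parameter.

## 1. Introduction

We study the least squares problem

$$\min_z\|Az-\tilde b\|_2,\qquad \tilde b=Ax+e,\qquad A\in\mathbb R^{m\times n},\quad m\ge n\ge2, \tag{1}$$

where $A$ has singular values $\sigma_1\ge\dots\ge\sigma_n>0$ and $e\sim N(0,\varepsilon^2I_m)$. In his analysis of the truncated SVD (TSVD), Hansen [11] formulated the discrete Picard condition (DPC): in modulus, each SVD coefficient of $x$ is at most $C$ times its predecessor, with $C$ of order unity. He argued that this condition, rather than a gap in the spectrum, is what makes regularization succeed. He also proposed to read the truncation parameter off the data, either from the corner of what is now called the L-curve or from the index where the DPC breaks down. Neither proposal uses $\varepsilon$.

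Our aim is to find the limits of all such proposals. Let $Q$ be the smallest factor such that some method has mean squared error at most $Q$ times that of the best truncation, for all $\varepsilon>0$ and all $x$ satisfying the DPC. Let $Q_0$ be the corresponding factor for methods that are not given $\varepsilon$. We use the DPC without its exemption for zero coefficients (Definition 2.1). For $m=n$ and $\sigma_i=q^i$, with $q\in(0,1)$ and $C$ fixed, we obtain the following exact orders in $n$:

| | $C\le1/q$ | $1/q<C<C_*$ | $C>C_*$ |
|---|---|---|---|
| $Q$ | $1$ | $n$ | $n$ |
| $Q_0$ | $1$ | $n$ | $(\gamma(Cq)/q^2)^n$ |

Here $\gamma(\rho)$ is the leading eigenvalue of an explicit integral operator, and $\gamma(C_*q)=q^2$. For $q=\frac12$, the values $C=2$, $2.4$ and $4$ lie in the three different columns, although all are of order unity.

For arbitrary singular values and $C\le1$, we show that $Q$ has the order $1+\log g$, where $g$ is the gap index (3) below. We also show that $Q_0$ is bounded exactly when $g$ is, and we find the largest possible order of $Q_0$ for given $g$ and $m-n$. In this sense, an ill-determined numerical rank is exactly what permits a near-optimal choice of the parameter.

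The comparison with the best truncation follows Cavalier et al. [6] and Cavalier & Golubev [5], who treat polynomially decaying $\sigma_i$ and known $\varepsilon$. For exponential decay, Tsybakov [17] showed that adaptation costs a logarithmic factor. The first column of the table shows when the DPC removes such a cost.

For unknown $\varepsilon$, the closest upper bound known to us is due to Golubev [9]. It needs no DPC, but it compares with a penalized error, over parameters that leave many residual degrees of freedom. Bauer & Reiß [3] obtain a constant factor on average over Gaussian solutions, and Jahn [12] proves convergence when infinitely many coefficients are available. Levin & Meltzer [14] use the DPC in a practical rule. Our upper bounds hold for finite $n$, every $\varepsilon$ and every admissible $x$, relative to the best of all $k=1,\dots,n$.

On the negative side, Bakushinskii's theorem [2] concerns worst-case errors, while Hanke [10] and Vogel [18] treat the L-curve criterion in particular. Our lower bounds are quantitative, hold for white errors, and cover every method, including Tikhonov regularization with any parameter choice.

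Section 2 contains the definitions and a family of truncation rules. Section 3 treats known $\varepsilon$ and Section 4 unknown $\varepsilon$, for general matrices. The two thresholds are derived in Section 5, and Section 6 gives three examples.

## 2. Truncation rules and the discrete Picard condition

Write $A=\sum_{i\le n}\sigma_iu_iv_i^T$, extend the $u_i$ to an orthonormal basis of $\mathbb R^m$, and set

$$r=m-n,\qquad \beta_i=u_i^TAx,\qquad y_i=u_i^T\tilde b=\beta_i+\varepsilon\xi_i,\qquad w_i=\sigma_i^{-2},\qquad W_k=\sum_{i\le k}w_i .$$

The $\xi_i$ are independent standard normal variables. The TSVD solution is $\tilde x_k=\sum_{i\le k}(y_i/\sigma_i)v_i$, and the best truncation has mean squared error

$$R=R(x,\varepsilon)=\min_{1\le k\le n}\Big(\varepsilon^2W_k+\sum_{k<i\le n}w_i\beta_i^2\Big). \tag{2}$$

Let $k_o$ be a minimizer. As in [5], we exclude $k=0$, since otherwise $R$ would vanish at $x=0$.

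**Definition 2.1.** *Fix $C>0$. For $0\le k<n$, let $\mathcal P_k$ be the closed cone of vectors $(p_{k+1},\dots,p_n)$ such that*

$$|p_{i+1}|/\sigma_{i+1}\le C\,|p_i|/\sigma_i,\qquad k<i<n .$$

*The solution $x$ satisfies the DPC if $(\beta_1,\dots,\beta_n)\in\mathcal P_0$.*

This is inequality (15) in the report version of [11], where zero coefficients may in addition be skipped. Our lower bounds remain valid with that exemption. Section 6 shows that the bounded regime in the table does not survive it.

**Definition 2.2.** *The loss factors are*

$$Q=\inf_{\hat x=\hat x(\tilde b,\varepsilon)}\ \sup_{x,\varepsilon}\frac{E\|\hat x-x\|_2^2}{R(x,\varepsilon)},\qquad Q_0=\inf_{\hat x=\hat x(\tilde b)}\ \sup_{x,\varepsilon}\frac{E\|\hat x-x\|_2^2}{R(x,\varepsilon)} .$$

*The suprema are over $\varepsilon>0$ and $x$ satisfying the DPC. The infima are over all measurable maps, which may depend on $A$ and $C$.*

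We have $1\le Q\le Q_0\le W_n/W_1$. For the first inequality, restrict $x$ to multiples of $v_1$ and recall that the minimax risk for a normal mean equals the variance. For the last, take $\hat x=\tilde x_n$.

We measure gaps by the *gap index*

$$g=\max_{1\le k<n}W_{k+1}/W_k\ \le\ 1+\max_k(\sigma_k/\sigma_{k+1})^2 . \tag{3}$$

It is large when one SVD component amplifies the errors much more than all earlier components together. Some upper bounds will require

$$C\le\min_i\sigma_i/\sigma_{i+1}. \tag{4}$$

This always holds if $C\le1$. Under (4), the entries of any vector in $\mathcal P_k$ have nonincreasing moduli.

In Sections 2–4, $c$ and $K$ denote positive absolute constants that may change from line to line, and subscripts indicate dependence on parameters. The symbol $\asymp$ means equality up to constant factors. We write $\langle z\rangle_{l,j}$ for the root mean square of $z_{l+1},\dots,z_j$. The Chernoff bounds for the chi-squared distribution, summed over $j$ in the first case, give

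$$\Big(E\max_j\langle\xi\rangle_{0,j}^{\,s}\Big)^{1/s}\le K\sqrt s\quad(s\ge2),\qquad \Pr(\langle\xi\rangle_{0,j}\le a)\le\min(1,2a)^j . \tag{5}$$

All our upper bounds use a penalized residual of Mallows' type [15]. For $\tau\ge0$, let $k(\tau)$ be the smallest minimizer of

$$\|\tilde b-A\tilde x_k\|_2^2+\tau^2k,\qquad 1\le k\le n .$$

Comparing values of this criterion shows that $k(\tau)$ is nonincreasing in $\tau$, and that $\hat k=k(\tau)$ satisfies

$$\langle y\rangle_{l,\hat k}\ge\tau\quad(1\le l<\hat k),\qquad \langle y\rangle_{\hat k,j}\le\tau\quad(\hat k<j\le n). \tag{6}$$

Its error is bounded by

$$E\|\tilde x_{\hat k}-x\|_2^2\le R+EU+EO,\qquad U=\sum_{\hat k<i\le k_o}w_i\beta_i^2,\qquad O=\varepsilon^2\sum_{k_o<i\le\hat k}w_i\xi_i^2, \tag{7}$$

where $U$ and $O$ are the costs of truncating too early and too late. Our rules commute with scaling, so we take $\varepsilon=1$ in all proofs of upper bounds.

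**Lemma 2.3.** *Let $\varepsilon=1$ and $t_0=\sqrt{2\log g}+5$. Let $x$ be arbitrary, and let $\tau\ge0$ depend on the data in any way. Then*

*(a) $\langle\beta\rangle_{k_o,j}\le1$ for $k_o<j\le n$;*

*(b) $E[O;\ \tau\ge t_0]\le R$;*

*(c) $EU\le n\big((E\tau^2)^{1/2}+K\big)^2R$, and the factor $n$ can be omitted if the $|\beta_i|$ are nonincreasing.*

*Proof.* (a) The optimality of $k_o$ gives $\sum_{k_o<i\le j}w_i(\beta_i^2-1)\le0$ for every $j>k_o$. Summation by parts against the positive nonincreasing sequence $\sigma_i^2$ yields $\sum_{k_o<i\le j}(\beta_i^2-1)\le0$.

(b) By monotonicity it suffices to bound $EO$ for $\tau=t_0$. Put $a=\sqrt{2\log g}$, $s=a+4$ and $S_l=\sum_{k_o<i\le k_o+l}\xi_i^2$. If $\hat k=k_o+l$ with $l\ge1$, then (6) and (a) give $S_l\ge ls^2$, while $O\le g^lW_{k_o}S_l$. With $\theta=(1-s^{-2})/2$,

$$E[S_l;\ S_l\ge ls^2]\le E\big[S_le^{\theta(S_l-ls^2)}\big]=l\,s^{l+2}e^{-l(s^2-1)/2}\le l\big(s^3e^{(1-s^2)/2}\big)^l .$$

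Moreover, $gs^3e^{(1-s^2)/2}=(a+4)^3e^{-4a-15/2}<1/4$. Hence $EO\le W_{k_o}\sum_l l\,4^{-l}\le R$.

(c) Let $M_i=\max_{l<i}\langle\xi\rangle_{l,i}$. By (5), $EM_i^2\le K$. By (6), $\langle\beta\rangle_{\hat k,i}\le\tau+M_i$ for $i>\hat k$. Taking $i=k_o$ gives $U\le nw_{k_o}(\tau+M_{k_o})^2$. In the monotone case $|\beta_i|\le\langle\beta\rangle_{\hat k,i}$, so $U\le\sum_{i\le k_o}w_i(\tau+M_i)^2$. Now take expectations. □

## 3. Bounds when the error level is known

The first lower bound uses the two-point argument of Lepskii [13] and Brown & Low [4], applied to extreme solutions allowed by the DPC.

**Theorem 3.1.** *For each $\delta\in(0,1)$ there is a number $G_\delta$ such that, for all $A$, $C$ and $1\le k<j\le n$ with $W_j/W_k\ge G_\delta$,*

$$Q\ge2(1-\delta)^4\,\frac{H_{kj}}{W_j}\,\log\frac{W_j}{W_k},\qquad H_{kj}=\frac{\sum_{k<i\le j}C^{2i}}{\sum_{k<i\le j}\sigma_i^2C^{2i}} . \tag{8}$$

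*Proof.* Let $\varepsilon=1$ and $G=W_j/W_k$. Take

$$x=d\sum_{i\le k}C^iv_i,\qquad x'=d\sum_{i\le j}C^iv_i,$$

with $d>0$ chosen so that $a=\|A(x'-x)\|_2$ satisfies $a^2=2(1-\delta)\log G$. Both vectors satisfy the DPC. Also $R(x,1)\le W_k$, $R(x',1)\le W_j$, and $\Delta^2:=\|x'-x\|_2^2=a^2H_{kj}$.

Consider a method with loss factor $Q'$. We may assume $Q'\le\Delta^2/W_j$, since otherwise it obeys the bound. By Markov's inequality, the event $F=\{\|\hat x-x\|_2>\delta\Delta\}$ has $\Pr_x(F)\le1/(\delta^2G)$.

Under $x'$, the likelihood ratio of $x'$ to $x$ is $\exp(a^2/2+aZ)$, with $Z$ standard normal. Therefore

$$\Pr\nolimits_{x'}(F)\le\Pr(Z>\delta a/2)+\frac{e^{(1+\delta)a^2/2}}{\delta^2G}=\Pr(Z>\delta a/2)+\delta^{-2}G^{-\delta^2}.$$

This is at most $\delta$ once $G\ge G_\delta$. Outside $F$ we have $\|\hat x-x'\|_2\ge(1-\delta)\Delta$. Thus $Q'W_j\ge(1-\delta)^3\Delta^2$, which gives (8). □

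**Corollary 3.2.** *There is an absolute constant $c_0\in(0,1)$ such that, for all $A$ and $C$,*

$$Q\ge c_0(2+2\log g). \tag{9}$$

*If (4) holds, then $Q\le(\sqrt{2\log g}+K)^2$. Moreover, $Q/(2\log g)\to1$ as $g\to\infty$, uniformly over all $A$ and $C$ satisfying (4).*

*Proof.* In (8), take $j=k+1$ with $k$ attaining the maximum in (3). Then $H_{kj}/W_j=1-1/g$. This gives the asymptotic lower bound and, together with $Q\ge1$, also (9). For the upper bound, use $\hat k=k(t_0\varepsilon)$ in (7) and apply Lemma 2.3. □

Under (4), the order of $Q$ is thus determined by $g$ alone, however large the dimension and the condition number may be.

## 4. Bounds when the error level is unknown

A method that does not know $\varepsilon$ faces a further difficulty. The trailing error coefficients may happen to satisfy the DPC themselves, and the data then look like almost exact data for another admissible solution. The next theorem is a quantitative Gaussian version of this idea, which goes back to Bakushinskii [2].

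**Theorem 4.1.** *Let $\|\xi\|_w^2=\sum_{i\le n}w_i\xi_i^2$. For all $A$, $C$, $1\le k<n$ and $0<\delta<1$,*

$$Q_0W_k\ \ge\ \delta^r\,E\Big[\Big(\sqrt{1-\delta^2}\,\|\xi\|_w-\delta\sqrt{Q_0W_n}\Big)_+^2;\ (\xi_{k+1},\dots,\xi_n)\in\mathcal P_k\Big]. \tag{10}$$

*Proof.* Let $\hat x(\tilde b)$ have loss factor at most $Q'$, where $Q'>Q_0$. Take $x=d\sum_{i\le k}(C/2)^iv_i$ and $\varepsilon=1$. The mean squared error at this point is at most $Q'W_k$.

Represent the first $n$ error coefficients as $\sqrt{1-\delta^2}\,\xi_i+\delta\xi_i'$, with all $\xi_i,\xi_i'$ independent and standard normal. For the last $r$ coefficients, use that the density of $N(0,I_r)$ is everywhere at least $\delta^r$ times that of $N(0,\delta^2I_r)$. This gives

$$Q'W_k\ge\delta^rE_\xi\big[E_{x',\delta}\|\hat x-x\|_2^2\big],\qquad x'=x+\sqrt{1-\delta^2}\sum_{i\le n}\frac{\xi_i}{\sigma_i}v_i ,$$

where $E_{x',\delta}$ refers to problem (1) with solution $x'$ and error level $\delta$.

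Fix $\xi$ with $(\xi_{k+1},\dots,\xi_n)\in\mathcal P_k$. For all large $d$, the vector $x'$ satisfies the DPC, so $E_{x',\delta}\|\hat x-x'\|_2^2\le Q'\delta^2W_n$. By the triangle inequality,

$$\big(E_{x',\delta}\|\hat x-x\|_2^2\big)^{1/2}\ge\sqrt{1-\delta^2}\,\|\xi\|_w-\delta\sqrt{Q'W_n}.$$

Let $d\to\infty$, using Fatou's lemma, and then let $Q'\downarrow Q_0$. □

The solutions in this proof have $\|Ax\|_2/\varepsilon\to\infty$, so the bound does not stem from a poor signal-to-noise ratio.

To obtain upper bounds, we estimate $\varepsilon$ by how badly the data violate the DPC. Let $D_k$ be the Euclidean distance from $(y_{k+1},\dots,y_n)$ to $\mathcal P_k$, and put

$$\hat\varepsilon=\max\Big\{\max_{0\le k<n}\frac{D_k}{\sqrt{n-k}},\ \ \langle y\rangle_{n,m}\Big\}, \tag{11}$$

omitting the last term if $r=0$. Each $D_k$ is found by a weighted monotone regression of the numbers $|y_i|/(\sigma_iC^i)$. Variance estimates based on the distance to a cone are familiar from shape-restricted regression [16].

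If $x$ satisfies the DPC, then $D_k/\sqrt{n-k}\le\varepsilon\langle\xi\rangle_{k,n}$. Hence (5) gives

$$E\hat\varepsilon^2\le K\varepsilon^2. \tag{12}$$

The danger is therefore underestimation, and the next lemma bounds its probability. Let $\mathcal S_N$ be the set of vectors in $\mathbb R^N$ with nonincreasing moduli.

**Lemma 4.2.** *For each $\theta>0$ there are $\eta\in(0,1]$ and $K_\theta$ such that, for all $N\ge1$ and all $y\sim N(\beta,I_N)$ with $\|\beta\|_2^2\le N$,*

$$\Pr\big(\operatorname{dist}(y,\mathcal S_N)\le\eta\sqrt N\big)\le K_\theta\,\theta^N .$$

*Proof.* First let $\beta=0$. Fix an integer $h\ge4$ and cut $y$ into $J=\lfloor N/h\rfloor$ blocks of length $h$ and a remainder. If $J\ge1$, then $N\le2hJ$. On the event in question, at least $J/2$ blocks therefore lie within $2\eta\sqrt h$ of $\mathcal S_h$.

For one block, the probability of this tends to $1/h!$ as $\eta\to0$. Choose $\eta$ so that it is at most $2/h!$. The event then has probability at most $2^J(2/h!)^{J/2}=(8/h!)^{J/2}$, and this bound also holds for $J=0$.

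For general $\beta$, the likelihood ratio has second moment $e^{\|\beta\|_2^2}\le e^N$. By the Cauchy–Schwarz inequality, the probability is at most $e^{N/2}(8/h!)^{J/4}$. Since $(h!)^{1/h}\to\infty$, a sufficiently large $h$ proves the claim. □

**Theorem 4.3.** *Define $\varphi_r(g)=\min_{2\le s\le r+2}s\,g^{2/s}$, the minimum being over real $s$.*

*(a) For all $A$ and $C$, we have $Q_0\ge c\,\varphi_r(W_n/W_{n-1})$.*

*(b) If (4) holds, then $Q_0\le K_C\,\varphi_r(g)$. This bound is achieved by the TSVD with $\hat k=k(t\hat\varepsilon)$, where $t$ depends only on $C$, $g$ and $r$.*

*Proof of (a).* Put $g'=W_n/W_{n-1}\le g$. If $r+2\ge2\log g'$, the choice $s=\max(2,2\log g')$ gives $\varphi_r(g')\le e(2+2\log g)$, and (9) applies.

Otherwise let $s=r+2<2\log g'$. Then $g'>e$, so $w_n\ge W_n/2$. By (9), $Q_0\ge c_0s$. Apply (10) with $k=n-1$, for which $\mathcal P_k=\mathbb R$, and with

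$$\delta=\big(c_0s/(4Q_0)\big)^{1/2}\le\tfrac12 .$$

The event $|\xi_n|\ge2\sqrt s$ has probability at least $c^s$. On it, the expression being squared in (10) is at least $(\sqrt{3/2}-\frac12)\sqrt{sW_n}\ge\sqrt{W_n}$. Thus $Q_0\ge\delta^{s-2}c^sg'$, that is,

$$Q_0^{s/2}\ge(c_0s/4)^{s/2-1}c^sg' .$$

Since $s^{2/s}$ is bounded, this gives $Q_0\ge c\,s\,g'^{\,2/s}$.

*Proof of (b).* Let $s$ attain the minimum in $\varphi_r(g)$, and note that $\varphi_r(g)\ge2+2\log g$. We shall fix $\eta\in(0,1]$ depending only on $C$. We then take $t^2=K'_C\,\varphi_r(g)$, with $K'_C$ so large that $t\ge t_0/\eta$ and $t^2\ge4\log g$.

By (7), (12) and Lemma 2.3, it remains to prove

$$E[O;\mathcal B]\le K_Ct^2R,\qquad \mathcal B=\{t\hat\varepsilon<t_0,\ \hat k>k_o\}. \tag{13}$$

We may assume $N=n-k_o\ge1$. Put $D=D_{k_o}$ and $M=\max_{k_o<j\le n}\langle\xi\rangle_{k_o,j}$. Let $p\in\mathcal P_{k_o}$ be a point nearest to $(y_{k_o+1},\dots,y_n)$.

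*Step 1: a pointwise bound for $O$.* On $\mathcal B$ we have $\hat\varepsilon<\eta\le1$ and $D\le\hat\varepsilon\sqrt N$. Lemma 2.3(a) gives $|p_{k_o+1}|\le1+M+D\le2\sqrt N(1+M)$. Because $p\in\mathcal P_{k_o}$,

$$w_ip_i^2\le Z:=4N\max(1,C)^{2N}gW_{k_o}(1+M)^2,\qquad k_o<i\le n .$$

Writing $\xi_i=-\beta_i+p_i+(y_i-p_i)$, we obtain

$$O\le3R+3NZ+3w_{\hat k}D^2. \tag{14}$$

To bound the last term, let $h=\lceil4N/t^2\rceil$, so that $g^{h-1}\le e^N$. If $\hat k-k_o\le h$, then $w_{\hat k}D^2\le g^hW_{k_o}N\le e^NZ$.

If $\hat k-k_o>h$, put $l=\hat k-h+1$. The $|p_i|$ are nonincreasing, so (6) gives

$$|p_l|\ge\langle p\rangle_{\hat k-h,\hat k}\ge t\hat\varepsilon-D/\sqrt h\ge t\hat\varepsilon/2\ge\hat\varepsilon .$$

Hence $w_l\hat\varepsilon^2\le Z$. Since $w_{\hat k}\le g^{h-1}W_l\le e^N(W_{k_o}+Nw_l)$, we get $w_{\hat k}D^2\le e^NN(N+1)Z$.

In both cases (14) shows that, on $\mathcal B$,

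$$O\le3R+L^NgW_{k_o}(1+M)^2, \tag{15}$$

with $L$ depending only on $C$. We now fix $\eta$ by Lemma 4.2 with $\theta=L^{-2}$.

*Step 2: the expectation.* On $\mathcal B$, (6) and Lemma 2.3(a) give $t\hat\varepsilon\le\langle y\rangle_{k_o,\hat k}\le1+M$. If $r\ge1$, this forces $\langle\xi\rangle_{n,m}\le(1+M)/t$. Given $\xi_1,\dots,\xi_n$, that event has probability at most $(2(1+M)/t)^{s-2}$, by (5) and $s-2\le r$. If $r=0$, then $s=2$ and this factor equals one. Consequently,

$$E[O;\mathcal B]\le3R+L^NgR\,(2/t)^{s-2}\,E\big[(1+M)^s;\ D\le\eta\sqrt N\big].$$

Lemma 4.2 applies by Lemma 2.3(a) and the inclusion $\mathcal P_{k_o}\subset\mathcal S_N$. With (5) and the Cauchy–Schwarz inequality, it bounds the last expectation by $(K\sqrt s)^sK_CL^{-N}$. Thus

$$E[O;\mathcal B]\le3R+K_Ct^2R\cdot g\,(2K\sqrt s/t)^s .$$

If also $K'_C\ge4K^2$, then $g(2K\sqrt s/t)^s\le1$, and (13) follows. □

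Under (4), Theorem 4.3 gives the exact order of $Q_0$ whenever the maximum in (3) is attained at $k=n-1$. For square matrices this order is $g$, compared with $1+\log g$ when $\varepsilon$ is known. For other matrices the two bounds need not agree, but together with (9) they settle the question of boundedness.

**Corollary 4.4.** *Fix $C$, and consider any family of matrices satisfying (4); for $C\le1$ this is no restriction. The following are equivalent: $g$ is bounded over the family; $Q$ is bounded; $Q_0$ is bounded.*

## 5. The size of the Picard constant

We now allow $C$ to exceed the limit (4). Let $\sigma_i=q^i$ with $0<q<1$, and put $\rho=Cq$. The DPC becomes $|\beta_{i+1}|\le\rho|\beta_i|$, and (4) becomes $\rho\le1$. Constants in this section may depend on $q$, $C$, $r$ and the number $B$ below, but not on $n$, $N$ or $\eta$.

For $\rho>1$, we need the probability that pure errors satisfy the DPC,

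$$\pi_N=\Pr\big(|\xi_{i+1}|\le\rho|\xi_i|\ \text{ for }1\le i<N\big).$$

Let $\mu$ be the distribution of $|\xi_1|$, with density $f(v)=\sqrt{2/\pi}\,e^{-v^2/2}$. On $L^2(\mu)$, with inner product $(\cdot,\cdot)$, define the Hilbert–Schmidt operator

$$(Tz)(u)=\int_0^{\rho u}z(v)\,d\mu(v).$$

Then $\pi_N=(1,T^{N-1}1)$. Let $\gamma=\gamma(\rho)$ be the spectral radius of $T$.

The number $\pi_N$ is a persistence probability of a moving average. The description of such probabilities by a leading eigenvalue is known; see Aurzada, Mukherjee & Zeitouni [1]. We need bounds up to constant factors that are stable under perturbation.

**Lemma 5.1.** *Let $\rho>1$.*

*(a) The function $\gamma$ is continuous and strictly increasing, maps $(1,\infty)$ onto $(0,1)$, and satisfies*

$$\sup_{u>0}\mu([u,\rho u])\le\gamma(\rho)\le\sqrt{2e/\pi}\,\log\rho . \tag{16}$$

*(b) We have $\|T^l\|\le K\gamma^l$ for $l\ge0$, and $\gamma^N\le\pi_N\le K\gamma^N$ for $N\ge1$.*

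*(c) Let $y=\beta+\xi\in\mathbb R^N$ with $\|\beta\|_2^2\le B$. Let $D$ be the distance from $y$ to the cone $\{p:|p_{i+1}|\le\rho|p_i|\text{ for all }i\}$. Then, for $0<\eta\le1$ and $j\le N$,*

$$E\big[\xi_j^2;\ D\le\eta\sqrt N\big]\le K\big(\gamma\,e^{K\eta^{1/3}}\big)^N .$$

*Proof.* (a) For $I=[u,\rho u]$ we have $T1_I\ge\mu(I)1_I$. This proves the lower bound in (16), and in particular $\gamma>0$.

By the Krein–Rutman theorem, a compact positivity-preserving operator on $L^2(\mu)$ with positive spectral radius has a nonnegative eigenfunction for that radius. Thus $T\psi=\gamma\psi$ and $T^*\psi^*=\gamma\psi^*$ for some nonzero $\psi,\psi^*\ge0$. The equation

$$\gamma\psi^*(v)=\int_{v/\rho}^\infty\psi^*\,d\mu$$

shows that $\psi^*$ is continuous, and that a zero at $v$ forces it to vanish on $[v/\rho,\infty)$. Iterating, we see that $\psi^*>0$ everywhere.

Put $z(u)=u^{1/\log\rho}$. Since $vf(v)\le\sqrt{2/(\pi e)}$, we have $Tz\le\sqrt{2e/\pi}\,(\log\rho)\,z$. Pairing with $\psi^*$ gives the upper bound in (16).

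Next let $\rho'>\rho$, and mark the corresponding objects by primes. Then

$$(\gamma'-\gamma)(\psi'^*,\psi)=(\psi'^*,(T'-T)\psi)>0,$$

so $\gamma$ is strictly increasing. It is continuous because $T$ is norm-continuous in $\rho$ and the spectral radius is continuous on compact operators. Finally $\gamma\le\|T\|\le1$, so (16) gives the limits $0$ and $1$ at the endpoints.

(b) For every complex-valued $z$,

$$(\psi^*,|T^lz|)\le\gamma^l(\psi^*,|z|).$$

Suppose an eigenvalue $\omega$ with $|\omega|=\gamma$ had a Jordan chain $Tz=\omega z+z_0$, $Tz_0=\omega z_0\ne0$. Then $T^lz=\omega^lz+l\omega^{l-1}z_0$, which contradicts this inequality because $\psi^*>0$. The finitely many eigenvalues of modulus $\gamma$ are therefore semisimple. By compactness, the rest of the spectrum lies in a smaller disk.

Hence $\|T^l\|\le K\gamma^l$, and so $\pi_N\le K\gamma^N$. For the lower bound, note that $\gamma\psi=T\psi\le(1,\psi)$ pointwise. Applying $T^{N-1}$ and pairing with $1$ gives $\gamma^N\le\pi_N$.

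(c) Put $s=\eta^{-2/3}$ and $\Gamma(u,v)=\exp(-s(v-\rho u)_+)$. If $D\le\eta\sqrt N$ and $p$ is a nearest point of the cone, then

$$\sum_{i<N}(|y_{i+1}|-\rho|y_i|)_+\le(1+\rho)\|y-p\|_1\le(1+\rho)\eta N .$$

Since $\xi_j^2\le2(y_j^2+B)$, the required expectation is at most

$$2e^{(1+\rho)\eta^{1/3}N}\,E\Big[(y_j^2+B)\prod_{i<N}\Gamma(|y_i|,|y_{i+1}|)\Big]. \tag{17}$$

The density of $|y_i|$ with respect to $\mu$ is $\ell_i(v)=e^{-\beta_i^2/2}\cosh(\beta_iv)$, and $\|\ell_i-1\|^2=\cosh(\beta_i^2)-1\le K\beta_i^4$. Let $T_i$ be the operator with kernel $\Gamma(u,v)\ell_i(v)$. Estimating Hilbert–Schmidt norms, and using $f\le1$, we get

$$\|T_i-T\|\le\|\ell_i-1\|+(2s)^{-1/2}\le K(\beta_i^2+\eta^{1/3}).$$

By (b), $\|z\|_*=\sup_{l\ge0}\gamma^{-l}\|T^lz\|$ is an equivalent norm. In it $T$ has norm at most $\gamma$, so $T_i$ has norm at most $\gamma\exp(K\beta_i^2+K\eta^{1/3})$.

The expectation in (17) equals $(\ell_1,T_2\cdots T_N1)$ with $\ell_j(v)$ replaced by $(v^2+B)\ell_j(v)$. The one modified factor has norm at most $K$. Multiplying the bounds and using $\sum\beta_i^2\le B$ proves (c). □

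By part (a), there is a unique $C_*>1/q$ with $\gamma(C_*q)=q^2$.

**Theorem 5.2.** *Let $\sigma_i=q^i$, and fix $q$, $C$ and $r=m-n$. For $C>1/q$, put $\Lambda=\gamma(Cq)/q^2$.*

*(a) If $C\le1/q$, then $Q\asymp Q_0\asymp1$.*

*(b) If $C>1/q$, then $Q\asymp n$.*

*(c) If $1/q<C<C_*$, then $Q_0\asymp n$.*

*(d) If $C>C_*$, then $\Lambda>1$ and*

$$c\,\Lambda^{2n/(r+2)}\le Q_0\le K\,n^{r/(r+2)}\Lambda^{2n/(r+2)} .$$

*In particular, $Q_0\asymp\Lambda^n$ for square matrices.*

*Proof.* Throughout, $g\le1+q^{-2}$ and $w_k\ge(1-q^2)W_k$. Part (a) follows from Theorem 4.3(b).

For (b), the rule $k(t_0\varepsilon)$ gives $Q\le Kn$ by Lemma 2.3. In (8) with $k=1$ and $j=n$, we have $H_{1n}\ge(1-\rho^{-2})w_n$ and $\log(W_n/W_1)\asymp n$. Together with $Q\ge1$ for small $n$, this gives $Q\ge cn$. It also gives the lower bound in (c).

*Lower bound in (d).* We may assume $n\ge3$. Since $\Pr(|\xi_n|<a)\le a$, Lemma 5.1(b) provides a constant $a\in(0,1]$ such that

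$$\Pr\big((\xi_2,\dots,\xi_n)\in\mathcal P_1,\ |\xi_n|\ge a\big)\ge\pi_{n-1}-a\pi_{n-2}\ge\tfrac12\gamma^{n-1}.$$

Put $c_1=\frac14a\sqrt{1-q^2}$. On this event, $\|\xi\|_w\ge4c_1\sqrt{W_n}$. Apply (10) with $k=1$ and $\delta=c_1/\sqrt{Q_0}\le\frac14$. The expression being squared is then at least $c_1\sqrt{W_n}$ on the event, so

$$Q_0^{(r+2)/2}\ge\tfrac12c_1^{r+2}\gamma^{n-1}W_n/W_1\ge\tfrac12c_1^{r+2}\Lambda^{n-1}.$$

*Upper bounds in (c) and (d).* For $0<\eta\le1$, use $\hat k=k(t_0\hat\varepsilon/\eta)$. By (7), (12) and Lemma 2.3,

$$E\|\tilde x_{\hat k}-x\|_2^2\le Kn\eta^{-2}R+E[O;\ \hat\varepsilon<\eta].$$

Let $k_1\ge k_o$ be the largest index with $W_{k_1}\le R$, and put $N=n-k_1$. The terms of $O$ with $i\le k_1$ have total expectation at most $R$.

If $N\ge1$, then for $i>k_1$,

$$w_i\beta_i^2\le R<W_{k_1+1}\le w_{k_1+1}/(1-q^2).$$

Hence $\sum_{i>k_1}\beta_i^2\le(1-q^2)^{-2}$, and Lemma 5.1(c) applies to these $N$ coefficients.

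The event $\hat\varepsilon<\eta$ implies $D_{k_1}\le\eta\sqrt N$. If $r\ge1$, it also implies the independent event $\langle\xi\rangle_{n,m}<\eta$, whose probability is at most $(2\eta)^r$. Since $W_n\le Kq^{-2N}R$, we obtain

$$E[O;\ \hat\varepsilon<\eta]\le R+K\eta^r\big(\Lambda e^{K\eta^{1/3}}\big)^NR .$$

Therefore

$$Q_0\le Kn\eta^{-2}+K\eta^r\max\big(1,\Lambda e^{K\eta^{1/3}}\big)^n. \tag{18}$$

If $C<C_*$, then $\Lambda<1$, and a small fixed $\eta$ gives $Q_0\le Kn$.

If $C>C_*$, choose $\eta^{r+2}=n\Lambda^{-n}$, which is admissible for large $n$. Then $n\eta^{1/3}$ is bounded, and both terms of (18) are at most $Kn^{r/(r+2)}\Lambda^{2n/(r+2)}$. The finitely many remaining $n$ are absorbed in the constant. □

The two thresholds have different causes. Beyond $C=1/q$, the exact coefficients $\beta_i$ can sink below the error level and later rise above it again. Beyond $C_*$, the errors imitate the DPC over $N$ coefficients with probability about $\gamma^N$, which is no longer small enough to offset their amplification $q^{-2N}$. Knowing $\varepsilon$ removes the second difficulty but not the first.

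**Remark.** At $C=C_*$ itself, part (b) and (18) with $\eta=n^{-3}$ give $cn\le Q_0\le Kn^7$. We have not determined the exact order there, nor whether the factor $n^{r/(r+2)}$ in (d) is needed when $r\ge1$.

## 6. Examples

In the first example, $m=n$ and $\sigma_i=2^{-i}$. From (16),

$$\gamma(1.2)<0.24,\qquad \gamma(1.75)\ge\mu([0.8,1.4])>0.26,\qquad \gamma(2)\ge\mu([0.7,1.4])>0.32 .$$

Hence $2.4<C_*<3.5$. For $C=2$, a rule based on (11) comes within a constant factor of the best truncation, for every $n$ and every error level. For $C=2.4$, the best possible factor has order $n$. For $C=4$ it still has order $n$ if $\varepsilon$ is known, but it is at least $c\cdot1.28^n$ otherwise. This last bound applies in particular to the L-curve criterion, generalized cross-validation and quasi-optimality, whether they are used with the TSVD or with Tikhonov regularization.

In the second example, $\sigma_i=e^{-i^2}$, as for the backward heat equation, and $C=1$. Here $g\asymp W_n/W_{n-1}\asymp e^{4n}$, and Corollary 3.2 gives $Q\sim8n$. By Theorem 4.3, $Q_0\asymp e^{8n/(r+2)}$ for fixed $r$, whereas $Q_0\asymp n$ when $m\ge2n$. Doubling the number of rows, with the same singular values, thus reduces the unavoidable loss from order $e^{4n}$ to order $n$.

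The third example concerns the exemption for zero coefficients in [11]. If arbitrarily many zeros may be skipped, then $x=dv_1$ and $x'=dv_1+(a/\sigma_n)v_n$ are both admissible for large $d$. The proof of Theorem 3.1 applies to this pair and gives (8) with $k=1$, $j=n$ and $H_{1n}$ replaced by $w_n$. For $\sigma_i=q^i$, the loss factor is then at least $cn$ for every $C>0$, even when $\varepsilon$ is known. The bounded regime of Theorem 5.2 therefore cannot be extended to the DPC with unlimited skipping of zeros.
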